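\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\mmid}{;\,}
\DeclareMathOperator{\rr}{r}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the formulas for tolerance radii\\ of matrix properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far is a matrix with a given property from the nearest matrix without it? Hlad\'ik found exact formulas for this distance for positive determinant, positive definiteness, total positivity, inverse nonnegativity, and the P-matrix, M-matrix and inverse M-matrix properties. We prove these formulas directly from the definitions. The main simplification concerns total positivity, where the known proof rests on the Gasca--Pe\~na criterion. We replace the criterion by one observation: in a nearest matrix that is not totally positive, the zero minor of least order is unique. The argument needs no induction, and it shows that $2n-1$ submatrices suffice instead of $n^2$. The spectral theory of M-matrices and the theorems of Weyl and Hertz are avoided as well.
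\end{abstract}

\section{Introduction}

Convexity of a quadratic program and unique solvability of a linear complementarity problem are decided by properties of a matrix. When the data are inexact, one wants to know how large an error such a property survives. Hlad\'ik \cite{Hla} answered this question for several matrix classes. The main result of that paper is a list of exact formulas, most of which reduce the question to distances to singularity of certain submatrices. It is presented there class by class, as Theorems~2, 4, 5, 8, 16, 22, 24 and~26. We collect these statements in Theorem~\ref{thmMain} and prove all of them. The estimates in \cite{Hla}, including those for H-matrices, and the further special cases derived there are not our subject.

\paragraph{Notation.}
Matrices are real and $n\geq2$. Inequalities between vectors or matrices hold entrywise, $e$ is the vector of ones, $e_i$ is the $i$th unit vector, and $\rho$ is the spectral radius. For index sets $I,J$ of equal size, $X[I,J]$ is the submatrix of $X$ in rows $I$ and columns $J$. Deleting row $i$ and column $j$ from $X$ gives $X^{ij}$, so that
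\begin{align}\label{cof}
(X^{-1})_{ji}=(-1)^{i+j}\det(X^{ij})/\det(X).
\end{align}
The empty matrix has determinant~$1$.

\paragraph{Tolerance radius and regularity radius.}
Fix a norm on $\R^{n\times n}$, and identify a property with the set $\PP$ of matrices that have it. The \emph{tolerance radius} of $A\in\PP$ is
$$
\delta^*:=\inf\{\|H\|\mmid A+H\notin\PP\}.
$$
For positive definiteness, $A$ and $H$ are required to be symmetric. The \emph{regularity radius} $\rr(A)$ is the distance from $A$ to the set of singular matrices. For a submatrix we put
\begin{align}\label{dfR}
\rr_{I,J}(A):=\min\{\|H\|\mmid H\in\R^{n\times n},\ (A+H)[I,J]\mbox{ is singular}\}.
\end{align}
Suppose that the norm is defined for all sizes, does not grow on passing to a submatrix, and is unchanged by inserting zero rows and columns. Restricting a perturbation, or extending it by zeros, then shows $\rr_{I,J}(A)=\rr(A[I,J])$. This covers the induced $p$-norms, the Frobenius norm $\|\cdot\|_F$ and the max-norm $\max_{i,j}|x_{ij}|$. For other norms, \eqref{dfR} is our definition of the regularity radius of a submatrix; see Remark~\ref{remNorm}.

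\paragraph{Special matrices.}
A \emph{P-matrix} has all principal minors positive, and a \emph{totally positive} matrix has all minors positive. A nonsingular $X$ with $X^{-1}\geq0$ is \emph{inverse nonnegative}. If its off-diagonal entries are also nonpositive, then $X$ is an \emph{M-matrix} and $X^{-1}$ is an \emph{inverse M-matrix}.

A square submatrix $X[I,J]$ is \emph{initial} if both $I$ and $J$ consist of consecutive indices and $1\in I\cup J$. It is a \emph{corner} submatrix if one of $I,J$ is $\{1,\dots,k\}$ and the other is $\{n-k+1,\dots,n\}$. The $2n-1$ corner submatrices are among the $n^2$ initial ones.

\paragraph{Earlier proofs and the structure of the paper.}
Section~\ref{sMain} states the theorem and reduces most of it to locating the boundary of $\PP$. For positive determinant, P-matrices and inverse nonnegativity, this is the continuity argument already used in \cite{Hla}, and we claim no gain in these three cases. The remaining cases depend in \cite{Hla} on outside theorems, which we remove.

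Positive definiteness (Section~\ref{sPd}) is treated in \cite{Hla} by Weyl's inequality, the Hertz formula \cite{Her} and the Sherman--Morrison formula. We read both results off one quotient of quadratic functions; the choice of a sign vector in it is familiar from \cite{Her,Roh}. M-matrices and their inverses (Sections~\ref{sM} and~\ref{sInv}) are treated in \cite{Hla} by their spectral characterization and continuity of eigenvalues. We need only the classical minimum-ratio argument for a positive vector with positive image, cf.\ \cite{BerPle}.

The deepest input in \cite{Hla} is the theorem of Gasca and Pe\~na \cite{GasPen} that positive initial minors imply total positivity. It is proved by Neville elimination \cite{GasPen}, by planar networks or double wiring diagrams \cite{FomZel}, or by an induction leading to Fekete's criterion, which takes another induction and a second determinantal identity \cite{Pin}. The more recent approach to intervals of totally positive matrices in \cite{CKK} also uses Fekete's criterion. Section~\ref{sTp} uses none of these results.

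The role of corner minors is itself known: a matrix with nonnegative minors and positive corner minors is totally positive \cite{GasPen,Pin}. We do not use this result either. The sign contradiction that ends our argument comes from the proof of Cryer's lemma in \cite[Lemma~15]{FomZel}, and Lagrange multipliers are a standard tool for nearest singular matrices, see, e.g., \cite{LerLun}. The step we believe to be new is to use the multiplier rule to isolate a single zero minor.

\section{Test submatrices}\label{sMain}

To each property other than positive definiteness we assign a family $\TT$ of pairs $(I,J)$, which specify its \emph{test submatrices}.

\begin{center}
\begin{tabular}{lll}
\toprule
property & test submatrices of $X$ & result of \cite{Hla}\\
\midrule
positive determinant & $X$ & Theorem 2\\
P-matrix & principal submatrices & Theorem 8\\
M-matrix & $X$ and its off-diagonal entries & Theorem 16\\
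totally positive & initial, or only corner, submatrices & Theorem 22\\
inverse M-matrix & $X$ and $X^{ij}$ for $i\neq j$ & Theorem 24\\
inverse nonnegative & $X$ and all $X^{ij}$ & Theorem 26\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thmMain}
\textup{(i)} If $A$ has one of the properties in the table, then for every norm
\begin{align}\label{main}
\delta^*=\min_{(I,J)\in\TT}\rr_{I,J}(A).
\end{align}
\textup{(ii)} For positive definiteness, $\delta^*=\lambda_{\min}(A)$ in every submultiplicative norm with $\|I_n\|=1$, and $\delta^*=\min_{y\in\{\pm1\}^n}1/(y^TA^{-1}y)$ in the max-norm.
\end{theorem}

For M-matrices, the assumptions on the norm in \cite{Hla} give $|h_{ij}|\leq\|H\|$ and $\|e_ie_j^T\|=1$. Hence $\rr_{\{i\},\{j\}}(A)=|a_{ij}|$, and \eqref{main} takes the form $\delta^*=\min_{i\neq j}\{-a_{ij},\rr(A)\}$ stated there.

Let $\ZZ$ be the closed set of matrices with a singular test submatrix. The right-hand side of \eqref{main} is the distance from $A$ to $\ZZ$.

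\begin{lemma}\label{lmm}
For each property in the table, \eqref{main} follows from the inclusion
\begin{align}\label{bd}
\partial\PP\subseteq\ZZ.
\end{align}
\end{lemma}

\begin{proof}
``$\geq$''. If $A+H\notin\PP$, then the segment from $A$ to $A+H$ meets the boundary $\partial\PP$. So $\ZZ$ has a point within distance $\|H\|$ of $A$.

``$\leq$''. It suffices to show that no $B\in\ZZ$ is interior to $\PP$. Write a singular test submatrix of $B$ as $UDV$, with $U,V$ nonsingular and $D$ diagonal. Replacing the zeros on the diagonal of $D$ by small nonzero numbers, we see that this minor takes both signs arbitrarily near $B$. But near an interior point of $\PP$, no test minor takes both signs. This holds by definition for the first four properties. For the last two it follows from \eqref{cof}, since the sign of $\det(X)$ is locally constant.
\end{proof}

For positive determinant and for P-matrices, $\PP$ is defined by positivity of the test minors. At a boundary point they are all nonnegative but not all positive, so \eqref{bd} holds. The other four cases of \eqref{bd} are Propositions~\ref{prM}--\ref{prInv}.

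\begin{remark}\label{remNorm}
When \cite{Hla} allows an arbitrary norm, some link between norms of different sizes, such as \eqref{dfR}, has to be understood. For example, take $k\max_{i,j}|x_{ij}|$ as the norm on $k\times k$ matrices. Changes of the entries by less than $2/3$ keep $\operatorname{diag}(1,2)$ a P-matrix, so $\delta^*\geq4/3$. Yet its submatrix $(1)$, taken on its own, has regularity radius~$1$.
\end{remark}

\section{Positive definiteness}\label{sPd}

\begin{proof}[Proof of Theorem~\ref{thmMain}(ii)]
For $x\neq0$ put $h(x):=\max\{x^TSx\mmid S=S^T,\ \|S\|\leq1\}>0$. The least value of $x^T(A+H)x$ over symmetric $H$ with $\|H\|\leq\delta$ is $x^TAx-\delta h(x)$. Therefore
$$
\delta^*=\inf_{x\neq0}\frac{x^TAx}{h(x)}.
$$
For a submultiplicative norm, $x^TSx\leq\rho(S)\,x^Tx\leq\|S\|\,x^Tx$. If $\|I_n\|=1$, then $S=I_n$ gives $h(x)=x^Tx$, whence $\delta^*=\lambda_{\min}(A)$.

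For the max-norm, $h(x)=(\sum_i|x_i|)^2=\max_{y\in\{\pm1\}^n}(y^Tx)^2$, attained at $S=yy^T$ for a sign vector $y$ of $x$. The Cauchy--Schwarz inequality gives $(y^Tx)^2\leq(y^TA^{-1}y)(x^TAx)$, with equality at $x=A^{-1}y$. Hence $1/\delta^*=\max_{y\in\{\pm1\}^n}y^TA^{-1}y$.
\end{proof}

\section{M-matrices}\label{sM}

\begin{proposition}\label{prM}
Inclusion \eqref{bd} holds for M-matrices.
\end{proposition}

\begin{proof}
Let $B\notin\ZZ$ be a limit of M-matrices. We show that every $X$ near $B$ is an M-matrix. The matrix $B$ is nonsingular, its off-diagonal entries are negative, and $B^{-1}\geq0$. Thus $v:=B^{-1}e>0$, and every $X$ near $B$ has negative off-diagonal entries and satisfies $Xv>0$.

Suppose $Xu\geq0$, and let $t:=\min_ju_j/v_j$ be attained at $i$. The vector $u-tv$ is nonnegative and its $i$th entry is zero, so
$$
0\geq\big(X(u-tv)\big)_i\geq-t\,(Xv)_i.
$$
Hence $t\geq0$, that is, $u\geq0$. Applied to $\pm u$ with $Xu=0$, this shows that $X$ is nonsingular. Applied to the columns of $X^{-1}$, it shows $X^{-1}\geq0$.
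\end{proof}

\section{Totally positive matrices}\label{sTp}

We use Desnanot's identity \cite[eq.~(5)]{FomZel}. If $N$ is a square matrix, and its rows $p,q$ and columns $c,d$ satisfy $(p-q)(c-d)>0$, then
\begin{align}\label{des}
\det(N^{pc})\det(N^{qd})=\det(N^{pd})\det(N^{qc})+\det(N)\det(N'),
\end{align}
where $N'$ is $N$ without these two rows and two columns. To verify it for nonsingular $N$, let $W$ be the identity matrix with columns $c,d$ replaced by columns $p,q$ of $N^{-1}$. Then $NW$ is $N$ with columns $c,d$ replaced by $e_p,e_q$, and \eqref{cof} turns $\det(N)\det(W)=\det(NW)$ into \eqref{des}. The singular case follows by continuity.

\begin{proposition}\label{prTp}
Inclusion \eqref{bd} holds for totally positive matrices, with the corner submatrices as tests. Consequently, it holds with the initial submatrices, too.
\end{proposition}

\begin{proof}
The set $\PP$ is open. Let $A\in\PP$, and let $B\notin\PP$ be nearest to $A$ in the Frobenius norm. All other points of the segment from $A$ to $B$ lie in $\PP$, so all minors of $B$ are nonnegative, and one of them is zero. Let $B[I,J]$ be a singular submatrix of the least order $k$.

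\emph{All other minors of $B$ of order $k$ are positive.}
Put $f(X):=\det(X[I,J])$. For $(i,j)\in I\times J$, the derivative $\partial f/\partial x_{ij}$ at $B$ is, up to sign, a minor of order $k-1$. So $\nabla f(B)$ is nonzero exactly in the positions $I\times J$. Since $B$ minimizes $\|A-X\|_F^2$ subject to $f(X)=0$, the Lagrange multiplier rule makes the nonzero matrix $A-B$ a multiple of $\nabla f(B)$. Thus
$$
I\times J=\{(i,j)\mmid a_{ij}\neq b_{ij}\},
$$
which determines $I$ and $J$ uniquely.

\emph{The submatrix $B[I,J]$ is a corner one.}
This is clear for $k=n$, so let $k<n$. Take any $p\notin I$, $q\in I$, $c\notin J$, $d\in J$. If $(p-q)(c-d)>0$, apply \eqref{des} to $N:=B[I\cup\{p\},J\cup\{c\}]$, keeping the row and column labels of $B$. The left-hand side is zero, because $N^{pc}=B[I,J]$. The right-hand side is positive, because $N^{pd}$ and $N^{qc}$ are other submatrices of order $k$ and no minor is negative. This is impossible, so $(p-q)(c-d)<0$ for every choice. Hence all differences $p-q$ have one sign and all differences $c-d$ have the other. That is, one of $I,J$ consists of the first $k$ indices and the other of the last $k$.

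Finally, let $C\in\partial\PP$. Since $C\notin\PP$, the matrix $B\in\ZZ$ just found satisfies $\|B-C\|_F\leq2\|A-C\|_F$. We may take $A$ arbitrarily near $C$, and $\ZZ$ is closed, so $C\in\ZZ$.
\end{proof}

The Frobenius norm is only a tool here. Inclusion \eqref{bd} involves no norm, so Lemma~\ref{lmm} gives the radius in every norm.

\begin{corollary}
Let $A$ be totally positive, and let $K$ run over its $2n-1$ corner submatrices. Then $\delta^*=\min_K\sigma_{\min}(K)$ for the spectral and Frobenius norms, and $\delta^*=\min_K1/(s^TK^{-1}s)$ for the max-norm, where $s=(1,-1,1,\dots)^T$.
\end{corollary}

\begin{proof}
Substitute into \eqref{main} the known values of $\rr(K)$. These are the least singular value for the first two norms and, as $K$ is totally positive, $1/(s^TK^{-1}s)$ for the max-norm \cite[Section~2.2]{HarHla}.
\end{proof}

\begin{example}
Take the max-norm and the totally positive matrix
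$$
A=\begin{pmatrix}20&5&2\\5&12&5\\2&5&20\end{pmatrix}.
$$
Its corner submatrices of orders $1$, $2$ and $3$ have regularity radii $2$, $\frac1{24}$ and $\frac{107}{33}$, respectively. Hence $\delta^*=\frac1{24}$. Indeed, the upper right minor of order two of $A+\delta ss^T$ equals $1-24\delta$.
\end{example}

\section{Inverse M-matrices and inverse nonnegative matrices}\label{sInv}

\begin{proposition}\label{prInv}
Inclusion \eqref{bd} holds for inverse M-matrices and for inverse nonnegative matrices.
\end{proposition}

\begin{proof}
Let $B\notin\ZZ$ be a limit of matrices from $\PP$. Then $B$ is nonsingular, so inversion is continuous near $B$. In the first case, $B^{-1}$ is a nonsingular limit of M-matrices, and by \eqref{cof} it has no zero off-diagonal entry. By Proposition~\ref{prM}, all matrices near $B^{-1}$ are M-matrices. In the second case, $B^{-1}\geq0$ has no zero entry by \eqref{cof}, so all matrices near it are positive. In both cases $B$ is interior to $\PP$.
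\end{proof}

This completes the proof of Theorem~\ref{thmMain}.

\section{Parametrization}

Inclusion \eqref{bd} also controls perturbations $A_\delta=A-\delta\tilde A$ in a fixed direction $\tilde A$.

\begin{corollary}
Let $\PP$ be a property from the table and $A\in\PP\setminus\ZZ$. Then $A_\delta\in\PP$ on the largest interval around $0$ on which no test minor of $A_\delta$ vanishes. If $\tilde A=ab^T$, this interval is given by
$$
\delta\,b_J^TA[I,J]^{-1}a_I<1,\quad(I,J)\in\TT,
$$
where $a_I,b_J$ are the corresponding subvectors. For positive determinant, P-matrices and total positivity, these inequalities are also necessary for $A_\delta\in\PP$.
\end{corollary}

\begin{proof}
By \eqref{bd}, the path $A_\delta$ cannot leave $\PP$ without meeting $\ZZ$. The other claims follow from $\det(A_\delta[I,J])=\det(A[I,J])\,(1-\delta\,b_J^TA[I,J]^{-1}a_I)$.
\end{proof}

\section{Conclusion}

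The exact radius formulas of \cite{Hla} need no criterion for recognizing the matrix classes involved. Positive definiteness is handled by its quadratic form, and for the other classes it is enough to know which minors can vanish first. For total positivity this is easier than recognition, which takes $n^2$ minors \cite{FomZel}: a nearest point and one determinantal identity lead directly to the $2n-1$ corner minors.

\end{document}
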